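# Robust Polynomial Learnability of Stochastic Rules Depends on the Distance Measure

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Abe, Takeuchi and Warmuth proved that a class of stochastic rules is polynomially learnable with respect to the KL-divergence if and only if it is so with respect to the quadratic distance, provided that the target belongs to the class. They asked whether the same holds for robust (agnostic) learning. We determine how much of their theorem survives. If there are $K$ labels and the best rule in the class has KL-divergence $\eta\le1$ from the target, then a robust learner for the quadratic distance yields KL-divergence $2\ln(1+\sqrt{K\eta})+\epsilon$. Unless Boolean circuits are PAC-learnable, this is optimal up to an absolute constant factor for every $K$ and $\eta$. Under the same assumption, which follows from the existence of one-way functions, the robust equivalence fails in both directions, even for p-concepts. More generally, for each smooth proper loss we construct a class that is robustly learnable for the associated distance and for no other such distance, apart from constant multiples.

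***key words:*** *PAC-learning, agnostic learning, KL-divergence, quadratic distance, proper losses, list decoding*

## 1. Introduction

A stochastic rule assigns to each instance a probability distribution on a set of $K$ labels. When $K=2$ it is called a p-concept. The efficient learning of such rules was formulated by Kearns and Schapire [14] and by Yamanishi [22]. Any such model must specify a distance between the target and the hypothesis, and one would like to know whether this choice affects what can be learned.

Abe, Takeuchi and Warmuth [1, Theorem 3.1] showed that the KL-divergence and the quadratic distance define the same notion of polynomial learnability. Their theorem allows arbitrary polynomially evaluable hypotheses, but it requires the target to lie in the class. In *robust*, or agnostic [15], learning the target is arbitrary, and the learner must do nearly as well as the best rule in the class. The first open problem of [1] is whether the equivalence extends to this setting.

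In this paper we prove a robust version of their theorem, and show that it is optimal up to a constant factor. The negative results assume that Boolean circuits are not polynomially PAC-learnable. Some assumption is needed: if P = NP, then empirical loss minimization makes every polynomially evaluable class, with size measured in bits, robustly learnable for both distances.

In Sect. 3 we convert a robust learner for the quadratic distance into an algorithm with KL-divergence at most
$$2\ln\bigl(1+\sqrt{K\cdot\mathrm{opt}}\bigr)+\epsilon,$$
where opt is the least KL-divergence in the class. The case opt $=0$ recovers the theorem of [1], and reduces the accuracy requested of the quadratic learner from $(\epsilon/4K)^6$ to $\epsilon^2/64K$. This part is a sharper analysis of the Bayesian averaging of [1].

In Sect. 4 we give our main construction. For each smooth proper loss $\ell$ it produces a class $\mathcal C_\ell$ that is robustly learnable for $\ell$, under every distribution and with no unproved assumption.

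In Sect. 5 we show that $\mathcal C_\ell$ is not robustly learnable for any other smooth proper loss, unless the two distances are proportional (Theorem 5.1). This answers the question of [1] negatively in both directions. The rules used in this proof have probabilities bounded away from zero, so the unboundedness of the log loss plays no part. We then show that the bound of Sect. 3 is optimal up to an absolute constant factor, and up to an additive constant when $K\cdot\mathrm{opt}$ is large (Theorem 5.2). Both lower bounds apply to all polynomial time algorithms, whatever hypotheses they use.

The closest later work concerns omniprediction. For binary labels, an agnostic learner for the *absolute* loss yields a multicalibrated predictor [13], and hence a learner for all convex Lipschitz losses [9]. Casacuberta et al. [4] recently showed that a multiaccuracy oracle has the same power. Gopalan, Kim and Reingold [10] showed that a stronger, "swap" form of agnostic learning for the quadratic loss also suffices for all well-behaved convex losses. Our results show that ordinary agnostic learning for the quadratic loss does not. The transfer of guarantees between losses has also been studied for a given forecaster [6] or estimator [17]. Such results do not separate notions of learnability, since a different algorithm may be used for the second loss.

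Our construction borrows the idea of hiding a key in a code that can be decoded in one learning model but not in another. This idea is used by Degwekar, Nakkiran and Vaikuntanathan [5] and, with list decoding, by Blanc, Huang, Malkin and Servedio [2]. Here the two models receive identical data, and one of them must be easy under *every* joint distribution of instances and labels. Placing public data in each instance follows Kearns and Valiant [16]. The property we need of our code is akin to the soft decoding of extractor codes [20].

## 2. Preliminaries

Let $Y=\{0,\dots,K-1\}$ with $K\ge2$. Let $\Delta\subset\mathbf R^Y$ be the probability simplex, $\Delta^\circ$ its relative interior, and $T=\{\sigma:\sum_y\sigma_y=0\}$. We write $e_y$ for the unit vectors, $\mathbf 1_S$ for the indicator vector of $S\subseteq Y$, $u=\mathbf 1_Y/K$, and $\|\cdot\|$ for the Euclidean norm. A stochastic rule is a map $\{0,1\}^N\to\Delta$.

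A *loss* is a function $\ell:\Delta\times Y\to[0,\infty]$. With the convention $0\cdot\infty=0$, put
$$\ell(v,\theta)=\sum_y\theta_y\ell(v,y),\qquad H(\theta)=\ell(\theta,\theta),\qquad d(\theta,v)=\ell(v,\theta)-H(\theta).$$
We call $\ell$ a *smooth proper loss*, and $d$ its *distance*, if the following hold.

1. $H$ is finite, and $d(\theta,v)\ge0$ for all $\theta,v\in\Delta$.
2. $H$ is twice continuously differentiable on $\Delta^\circ$, and $G(\theta)=-\nabla^2H(\theta)$ is positive definite as an operator on $T$.
3. Given a rational $v$, a label $y$ and an integer $R$ in unary, one can approximate $\min\{\ell(v,y),R\}$ within $1/R$ in polynomial time.

The quadratic loss $Q(v,y)=\|v-e_y\|^2$ gives $d_Q(\theta,v)=\|\theta-v\|^2$, and the log loss $\ln(1/v_y)$ gives $d_{KL}$. Both are smooth and proper. For a second loss $\ell'$ we write $H',G',d'$.

For $v\in\Delta^\circ$, the affine function $\ell(v,\cdot)$ lies above $H$ and touches it at $v$. This gives the standard representation $\ell(v,y)=H(v)+\langle\nabla H(v),e_y-v\rangle$ (see [7]). By differentiation, for $\theta,\theta+\sigma\in\Delta^\circ$,
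$$\ell(\theta+\sigma,y)=\ell(\theta,y)-\langle G(\theta)\sigma,e_y-\theta\rangle+o(\|\sigma\|),\tag{1}$$
$$d(\theta,\theta+\sigma)=\int_0^1s\,\langle G(\theta+s\sigma)\sigma,\sigma\rangle\,ds.\tag{2}$$

The learner receives examples $(x,y)$ with $x\sim D$ and $y\sim p(x)$, where $D$ and $p$ are arbitrary. Let $d^D(p,h)=E_D[d(p(x),h(x))]$. This is the expected loss of $h$ minus a finite term that does not depend on $h$. A class $\mathcal C$ is *robustly learnable with respect to $d$* if some algorithm outputs, with probability at least $1-\delta$, a polynomially evaluable $h$ satisfying
$$d^D(p,h)\le\inf_cd^D(p,c)+\epsilon .$$
Here $c$ ranges over the rules of $\mathcal C$ on $\{0,1\}^N$ within a given size bound. The running time must be polynomial in $N$, $K$, $1/\epsilon$, $1/\delta$ and that bound. We write opt for the infimum when $d=d_{KL}$.

**Assumption A:** Boolean circuits are not polynomially PAC-learnable in terms of any polynomially evaluable hypothesis class.

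This assumption concerns noise-free, distribution-free learning. It holds if one-way functions exist [8], [12]. Besides Hoeffding's inequality, we use three known results.

**Lemma 2.1 (Guruswami and Sudan [11]):** Let $F$ be a field of size $q>n$, and let $P\subseteq F^2$. In time polynomial in $q$, one can list all polynomials of degree at most $n$ whose graphs contain more than $\sqrt{n|P|}$ points of $P$.

**Lemma 2.2 (Bonami; see [18, Chap. 9]):** If $\Phi$ is a polynomial of degree at most $k$ in independent uniform signs, and $s\ge2$, then $(E|\Phi|^s)^{1/s}\le(s-1)^{k/2}(E\Phi^2)^{1/2}$.

**Lemma 2.3 (Schapire [19]):** Let $\kappa>0$ be a constant. Suppose that a polynomial time algorithm, for every target circuit and distribution, outputs with probability at least $\kappa$ a polynomially evaluable hypothesis with error at most $1/2-\kappa$. Then Assumption A is false.

In the last lemma, the confidence is raised by repetition and testing before boosting is applied.

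## 3. Robust Conversion from the Quadratic Distance to the KL-Divergence

**Theorem 3.1:** If $\mathcal C$ is robustly learnable with respect to $d_Q$, then a polynomial time algorithm outputs, with probability at least $1-\delta$, a hypothesis $g$ with
$$d^D_{KL}(p,g)\le2\ln\bigl(1+\sqrt{K\cdot\mathrm{opt}}\bigr)+\epsilon .$$
It calls the given learner once, with accuracy $\epsilon^2/64K$.

**Proof:** Assume $\epsilon\le1$. Every $\sigma\in T$ satisfies $\|\sigma\|^2\le\|\sigma\|_\infty\|\sigma\|_1\le\|\sigma\|_1^2/2$, so Pinsker's inequality gives $d_Q\le d_{KL}$. With probability $1-\delta/2$, the given learner therefore returns an $h$ with
$$\rho:=d_Q^D(p,h)\le\mathrm{opt}+\epsilon^2/64K.$$

For $\gamma>0$ let $h^\gamma=(h+\gamma\mathbf 1_Y)/(1+K\gamma)$. At each instance we have $p-h\in T$, and hence
$$\sum_y\frac{p_y^2}{h_y+\gamma}=\sum_y\frac{(p_y-h_y-\gamma)^2}{h_y+\gamma}+1-K\gamma\le1+\frac{\|p-h\|^2}{\gamma}.$$
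Jensen's inequality over $(x,y)$ now gives
$$d_{KL}^D(p,h^\gamma)\le\ln(1+\rho/\gamma)+\ln(1+K\gamma).\tag{3}$$

Let $\gamma$ range over the positive multiples of $\epsilon/4K$ up to 2. Since $\rho\le2$, one of them exceeds $\sqrt{\rho/K}$ by at most $\epsilon/4K$. For this value, (3) is at most
$$2\ln(1+\sqrt{K\rho})+\epsilon/4\le2\ln(1+\sqrt{K\cdot\mathrm{opt}})+\epsilon/2.$$
All these hypotheses have log loss in $[0,\ln(5K/\epsilon)]$. By Hoeffding's inequality, a fresh sample of polynomial size estimates all their expected losses within $\epsilon/4$, with probability $1-\delta/2$. Output the one with the least estimate. □

## 4. A Class of Stochastic Rules for a Given Loss

Fix a smooth proper loss $\ell$. Each rule in our class has a secret key, which determines a useful prediction at every instance. The key also *marks* some instances, at which the rule makes a poor prediction instead. If the marks have roughly their intended frequency for each label, their cost under $\ell$ cancels any benefit, and a constant hypothesis does as well as the rule. If they do not, the key can be decoded from the sample. Another loss may charge less for the same marks, and then the constant hypothesis is no longer good enough.

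A *design* consists of a finite set $J$, rational points $a_j,b_j\in\Delta$ for $j\in J$, a rational point $\pi\in\Delta$, and a nonempty open interval $I\subset(0,1)$ with rational endpoints. It is *admissible* if all these points have finite loss at every label, and
$$\ell(\pi,y)\le(1-t)\min_j\ell(a_j,y)+t\min_j\ell(b_j,y)\qquad(y\in Y,\ t\in I).\tag{4}$$

A *header* $\omega$ is a self-delimiting string, possibly padded, that specifies:

- a design and a rational threshold $\tau$;
- positive integers $n,k,q$, where $n$ is even and $q>n$ is a power of 4;
- a circuit $\chi:\{0,1\}^n\to\{\pm1\}^{F^2}$, where $F$ is the field of size $q$.

We put $N=|\omega|+n$ and require $N\ge q^{3k}$. Instances will have the form $\omega z$ with $z\in\{0,1\}^n$.

A *key* is a string $w\in\{0,1\}^n$. Let $\Gamma_w\subset F^2$ be the graph of the polynomial $\sum_iw_iX^{i-1}$. We say that $w$ *marks* $z$ if
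$$U_w(z):=q^{-1/2}\sum_{\xi\in\Gamma_w}\chi_\xi(z)>\tau .$$
The first half of $w$ is also read as the description of a circuit $j_w:\{0,1\}^n\to J$. A malformed description denotes a constant circuit. Define
$$c_{\omega,w}(\omega z)=\begin{cases}b_{j_w(z)}&\text{if $w$ marks $z$,}\\ a_{j_w(z)}&\text{otherwise,}\end{cases}$$
and let $c_{\omega,w}=u$ on the other strings of length $N$.

For a distribution $D$ on $\{0,1\}^n$ and a set $A\subseteq F^2$, put $\chi_A=\prod_{\xi\in A}\chi_\xi$ and $\widehat D(A)=E_D[\chi_A]$. Figure 1 defines a set of keys $\mathrm{List}(D)$.

> **Algorithm 'List'**
>
> Input: a header and a distribution $D$ on $\{0,1\}^n$.
>
> 1. For each $A\subseteq F^2$ with $|A|<k$, let $W_A(\xi)=|\widehat D(A\cup\{\xi\})|$ for $\xi\notin A$, and $W_A(\xi)=0$ for $\xi\in A$.
> 2. For each such $A$ and each positive value $s$ of $W_A$, apply Lemma 2.1 to $\{\xi:W_A(\xi)\ge s\}$.
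> 3. Output every key whose polynomial was found.

**Fig. 1** The decoding procedure.

Call $D$ *spread* if no point has probability greater than $1/N$. A header is *valid* if:

- **(V1)** its design is admissible, and all losses of the design's points are at most $N$;
- **(V2)** for every spread $D$ and every $w\notin\mathrm{List}(D)$, we have $\Pr_{z\sim D}[w\text{ marks }z]\in I$.

The class $\mathcal C_\ell$ consists of the constant rule $u$ and all rules $c_{\omega,w}$ with $\omega$ valid. It is polynomially evaluable, and its rules have size $O(N)$. No algorithm below needs to decide validity.

**Lemma 4.1:** For every header and every $D$, the set $\mathrm{List}(D)$ has $N^{O(1)}$ elements. For the empirical distribution of $m$ strings it is computable in time $(Nm)^{O(1)}$. The exponents are absolute constants. If $w\notin\mathrm{List}(D)$ and $1\le i\le k$, then
$$\sum_{A\subseteq\Gamma_w,\,|A|=i}|\widehat D(A)|\le\sqrt n\,(1+\ln q)\,q^{(i-1)/2}\Bigl(\sum_{A\subseteq F^2,\,|A|=i}\widehat D(A)^2\Bigr)^{1/2}.\tag{5}$$

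**Proof:** Lemma 2.1 is applied at most $2q^{2k}\le2N$ times, which gives the bounds on size and time.

Let $w\notin\mathrm{List}(D)$ and $|A|=i-1$, and let $s_1\ge\dots\ge s_q$ be the values of $W_A$ on $\Gamma_w$. If $s_r>0$, the set $\{W_A\ge s_r\}$ has at most $\|W_A\|^2/s_r^2$ points, of which at least $r$ lie in $\Gamma_w$. Since $w$ was not found, $r\le\sqrt n\,\|W_A\|/s_r$. Thus
$$\sum_{\xi\in\Gamma_w}W_A(\xi)\le\sqrt n\,(1+\ln q)\,\|W_A\|.$$
Sum this over the at most $q^{i-1}$ subsets $A\subseteq\Gamma_w$ of size $i-1$, and apply the Cauchy–Schwarz inequality. Each $i$-subset of $\Gamma_w$ is counted $i$ times on the left. Each $i$-subset of $F^2$ is counted at most $i$ times in $\sum_A\|W_A\|^2$. This gives (5). □

**Theorem 4.1:** The class $\mathcal C_\ell$ is robustly learnable with respect to the distance of $\ell$.

**Proof:** Assume $\epsilon\le1$. Let $B=N+1+\lceil\max_y\ell(u,y)\rceil$ and $\alpha=\epsilon/(4KB)$. The learner is shown in Fig. 2.

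> **Algorithm 'Fit'**
>
> Input: a sample of $m$ examples.
>
> 1. Collect the headers $\omega$ for which some instance has the form $\omega z$ with $|z|=n$. By approximating their design losses, keep all those whose losses are at most $N$, and discard all those with a loss above $N+1$.
> 2. For each remaining $\omega$, let $Z$ be the set of $z$ such that $\omega z$ occurs more than $\alpha m/N$ times. Let $S_y$ be the multiset of $z\notin Z$ taken from the examples $(\omega z,y)$.
> 3. Run List on the empirical distribution of each $S_y$ with $|S_y|\ge\alpha m$.
> 4. The candidates for $\omega$ equal $u$ outside the header $\omega$. At each $z\in Z$ they take an arbitrary value among the $a_j,b_j$. On the remaining $z$ they equal either the constant $\pi$ or $c_{\omega,w}$ for one listed $w$. The rule $u$ is also a candidate.
> 5. Output a candidate of least empirical loss, using loss values computed within $\epsilon/16$.

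**Fig. 2** The robust learner for $\mathcal C_\ell$.

We have $|Z|\le N/\alpha$, and the values on $Z$ can be optimized one point at a time. By Lemma 4.1, the running time is polynomial in $N$, $m$ and $1/\epsilon$.

We claim that for every $c\in\mathcal C_\ell$, some candidate has empirical loss at most $\epsilon/4$ above that of $c$. This is clear if $c$ equals $u$ on the sample. Otherwise $c=c_{\omega,w}$ for a header kept in step 1. If $w$ is listed, then $c$ is itself a candidate.

If $w$ is not listed, take the candidate that agrees with $c$ on $Z$ and equals $\pi$ on the other $z$. Suppose that $|S_y|\ge\alpha m$. Then the empirical distribution of $S_y$ is spread, so by (V2) the marked fraction of $S_y$ lies in $I$. By (4), the loss of $\pi$ on $S_y$ is at most that of $c$. The remaining sets $S_y$ contain fewer than $K\alpha m$ examples in total, and they contribute at most $K\alpha B=\epsilon/4$. This proves the claim.

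All possible outputs, and all rules of $\mathcal C_\ell$ on $\{0,1\}^N$, have descriptions of $O(N^2/\alpha)$ bits and losses in $[0,B]$. We may therefore use the usual Occam argument [3]. By Hoeffding's inequality and a union bound, a sample size
$$m=O\Bigl(\frac{B^2}{\epsilon^2}\Bigl(\frac{N^2}{\alpha}+\ln\frac1\delta\Bigr)\Bigr)$$
makes all their empirical losses accurate within $\epsilon/4$, with probability $1-\delta$. The excess loss of the output is then at most $\epsilon/4+\epsilon/8+\epsilon/2<\epsilon$. □

Next we show that valid headers exist and are easy to generate.

**Lemma 4.2:** For every admissible design there is a randomized algorithm that, given an even $n$, runs in time polynomial in $n$ and outputs a header with this design and this $n$. The header is valid with probability $1-o(1)$.

**Proof:** Choose a rational $\tau$ such that the probability that a standard normal variable exceeds $\tau$ lies in $I$. There is an integer $k$ with the following property: if the first $k$ moments of a bounded random variable $U$ are within $1/k$ of the normal moments, then $\Pr[U>\tau]\in I$. Otherwise a sequence of counterexamples would converge to the normal distribution, by the method of moments, which is a contradiction.

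Fix this $k$. Let $q$ be the least power of 4 with $q\ge n^{k+2}$, and put $R=q^{2k}$. Choose $\chi$ so that its values at any $R$ distinct points are independent and uniform. For example, each coordinate may be one bit of an independent random polynomial of degree less than $R$ over the field of size $2^n$. Pad the header so that $N\ge q^{3k}$. Its length is polynomial in $n$, and (V1) holds for large $n$.

We first bound the last factor in (5), for all spread $D$ at once. Fix $1\le i\le k$. Take a $1/2$-net, of size at most $5^R$, of the unit sphere in the space indexed by the $i$-subsets of $F^2$. For $\varphi$ in the net, put $\Phi(z)=\sum_A\varphi_A\chi_A(z)$. Then $|\Phi|\le\sqrt R$. Lemma 2.2 with $s=2n$, together with Markov's inequality, gives for each $z$
$$\Pr_\chi\bigl[\,|\Phi(z)|>2(2n)^{k/2}\,\bigr]\le2^{-2n}.$$
The probability that at least $R$ points $z$ exceed this bound is at most $(2^n2^{-2n})^R$. So with probability at least $1-k5^R2^{-nR}=1-o(1)$, every $\Phi$ from every net has fewer than $R$ such points.

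Assume that this event occurs. Under a spread $D$ these points contribute at most $R\sqrt R/N\le1$ to the expectation, and hence $E_D\Phi\le3(2n)^{k/2}$. The norm of a vector is at most twice its largest inner product with a member of the net. Therefore
$$\Bigl(\sum_{|A|=i}\widehat D(A)^2\Bigr)^{1/2}\le6(2n)^{k/2}.$$
By (5) and the choice of $q$, uniformly over spread $D$ and $w\notin\mathrm{List}(D)$,
$$q^{-i/2}\sum_{A\subseteq\Gamma_w,\,|A|=i}|\widehat D(A)|=O\bigl(n^{-1/2}\ln n\bigr).\tag{6}$$

Now let $1\le r\le k$, and expand $U_w^r$ using $\chi_\xi^2=1$. The number of sequences in $\Gamma_w^r$ whose product reduces to a given $\chi_A$ is at most $r!\,q^{(r-|A|)/2}$. So the coefficient of $\chi_A$ lies between 0 and $r!\,q^{-|A|/2}$. By (6), the nonempty sets $A$ contribute $o(1)$ to $E_DU_w^r$. The constant term is the $r$-th moment of a normalized sum of $q$ independent signs, which tends to the normal moment. By the choice of $k$, (V2) holds for large $n$. □

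We now describe the learning problems that are hard. Fix an admissible design, positive rational weights $\lambda_j$ $(j\in J)$ that sum to one, and rational points $p_j\in\Delta$. Suppose that $\theta=\sum_j\lambda_jp_j$ lies in $\Delta^\circ$. Call a pair $(D,p)$ *planted* if:

- $D=\sum_j\lambda_jD_j$, where the $D_j$ have disjoint supports and $p=p_j$ on the support of $D_j$;
- there are $c\in\mathcal C_\ell$ and $t_j\in I$ such that, under each $D_j$, the value $c(x)$ is distributed as the mixture of $a_j$ and $b_j$ with weights $1-t_j$ and $t_j$.

**Theorem 4.2:** Let $\ell'$ be a smooth proper loss and let $\gamma>0$. Under Assumption A, no algorithm running in time polynomial in $N$ outputs, with probability at least $2/3$ on every planted pair, a hypothesis with expected $\ell'$-loss at most $H'(\theta)-\gamma$.

**Proof:** We turn such an algorithm $\mathcal A$ into a distinguisher, and then, as is standard (cf. [21]), into a weak learner. Let $f$ be an unknown circuit with a known size bound, and let $\mu$ be a distribution on its inputs. Put $P=\Pr_\mu[f=1]$. If $P\notin[1/4,3/4]$, a constant hypothesis has error at most $1/4$. Assume otherwise. We can then sample efficiently from the conditional distributions $\mu^+$ and $\mu^-$ of positive and negative examples.

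Take an even $n$, polynomially large in the input length and size bound of $f$, and generate $\omega$ by Lemma 4.2. Assume that $\omega$ is valid. Let $D_j$ be the distribution of $\omega z$, where $z$ consists of $|J|$ independent blocks followed by at least $n/2$ uniform bits. Block $j$ is drawn from $\mu^+$, and the other blocks from $\mu^-$. Define $D_*$ in the same way, with all blocks drawn from $\mu^-$. Let $D=\sum_j\lambda_jD_j$, and let $p=p_j$ on the support of $D_j$.

This pair is planted. A circuit that applies $f$ to each block recovers $j$, and for suitable $n$ it has a description of $n/2$ bits. There are $2^{n/2}$ keys with this first half. For large $n$, each $D_j$, viewed as a distribution of $z$, is spread. By Lemma 4.1, the sets $\mathrm{List}(D_j)$ contain only $n^{O(1)}$ keys in total. So some key $w$ with the required first half is in none of them. By (V2), $c_{\omega,w}$ has the required distribution of values. The reduction does not need to know $w$.

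Simulate $\mathcal A$ on $(D,p)$, and suppose that it returns a successful $h$. Fix a positive integer $B$ with $B\min_y\theta_y\ge H'(\theta)$, and put $g(x,y)=\min\{\ell'(h(x),y),B\}$. For every $x$,
$$\sum_y\theta_y\,g(x,y)\ge H'(\theta).$$
This follows from properness if no term is truncated, and from the choice of $B$ otherwise. Consequently
$$\sum_{j,y}\lambda_j\,p_{j,y}\bigl(E_{D_*}g(x,y)-E_{D_j}g(x,y)\bigr)\ge\gamma .$$
For some pair $(j,y)$ the difference in parentheses is at least $\gamma$. Guess this pair at random.

Define a test $\psi$ on the inputs of $f$. It places its input in block $j$, and completes the instance $x$ with independent negative examples and uniform bits. It then outputs 1 with probability $\tilde g(x,y)/B$, where $\tilde g\in[0,B]$ approximates $g$ within $\gamma/4$. The gap $E_{\mu^-}\psi-E_{\mu^+}\psi$ is at least $\gamma/2B$. Draw the auxiliary examples and random bits once, and fix them. Since a gap never exceeds 1, with probability at least $\gamma/4B$ the resulting deterministic test has gap at least $\gamma/4B$.

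Write $\bar\psi=2\psi-1$ and $\bar f=2f-1$. Then
$$\bigl|E[\bar\psi\bar f]-E\bar\psi\,E\bar f\bigr|\ge4P(1-P)\frac{\gamma}{4B}\ge\frac{3\gamma}{16B}.$$
So one of $|E[\bar\psi\bar f]|$ and $|E\bar f|$ is at least $3\gamma/32B$. One of the hypotheses $\psi$, $1-\psi$, $0$, $1$ therefore has error below $1/2$ by a constant. Output one of the four at random. All sampling and simulation is stopped at a suitable polynomial time bound, in which case a random constant is output. For every value of $P$ this procedure succeeds with constant probability, and Lemma 2.3 contradicts Assumption A. □

## 5. Inequivalence of Models for Robust Polynomial Learnability

**Theorem 5.1:** Suppose that Assumption A holds. Let $\ell$ and $\ell'$ be smooth proper losses on $K\ge2$ labels, such that $d'$ is not a constant multiple of $d$ on $\Delta^\circ\times\Delta^\circ$. Then $\mathcal C_\ell$ is robustly learnable with respect to $d$, but not with respect to $d'$. In particular, neither of robust learnability with respect to $d_Q$ and robust learnability with respect to $d_{KL}$ implies the other.

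**Proof of Theorem 5.1:** The positive statement is Theorem 4.1. For the negative one, we compare the curvatures of the two losses through the positive continuous function
$$r(\theta)=\frac{\operatorname{tr}\bigl(G(\theta)^{-1}G'(\theta)\bigr)}{K-1}.$$

**Lemma 5.1:** There are rational $\theta,v\in\Delta^\circ$ with $d'(\theta,v)<r(\theta)\,d(\theta,v)$.

**Proof of Lemma 5.1:** Suppose not. By continuity, $d'(\theta,v)\ge r(\theta)d(\theta,v)$ for all $\theta,v\in\Delta^\circ$. Letting $v\to\theta$ in (2) shows that $G'-rG$ is positive semidefinite at every point. Then $G^{-1/2}(G'-rG)G^{-1/2}$ is positive semidefinite and has trace zero. Hence $G'=rG$ everywhere.

Take any closed segment in $\Delta^\circ$. Let $\theta$ maximize $r$ on it, and let $\theta+\sigma$ be either endpoint. By (2),
$$0\le\int_0^1s\,\bigl(r(\theta+s\sigma)-r(\theta)\bigr)\langle G(\theta+s\sigma)\sigma,\sigma\rangle\,ds .$$
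The integrand is continuous and nonpositive, so it vanishes. Thus $r$ is constant on every segment, and hence on $\Delta^\circ$. By (2) we get $d'=rd$, contrary to the hypothesis.

**End of Proof of Lemma 5.1**

Fix such $\theta$ and $v$. From now on $G$, $G'$ and $r$ are evaluated at $\theta$. The lemma allows us to choose $\kappa>0$ with
$$\kappa\,d(\theta,v)>K-1,\qquad\kappa\,d'(\theta,v)<(K-1)\,r.\tag{7}$$
Put
$$m_y=1-\frac1{\theta_y}+\kappa\bigl(\ell(v,y)-\ell(\theta,y)\bigr),\qquad\bar m=\sum_y\theta_ym_y .$$
Then $\bar m=1-K+\kappa d(\theta,v)>0$. Define $\sigma_j\in T$ $(j\in Y)$ and $\zeta\in T$ by requiring that, for all $\sigma\in T$,
$$\langle G\sigma_j,\sigma\rangle=\langle e_j,\sigma\rangle/\theta_j,\qquad\langle G\zeta,\sigma\rangle=-\langle m,\sigma\rangle .$$
For small $\beta>0$, take $J=Y$ and $b_j=v$. Let $a_j$ and $\pi$ be rational points of $\Delta^\circ$ within $\beta^2$ of $\theta+\beta\sigma_j$ and $\theta+\beta\zeta$, respectively.

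We first check (4) at $t=\kappa\beta$. By (1),
$$\ell(a_j,y)=\ell(\theta,y)+\beta\bigl(1-\langle e_j,e_y\rangle/\theta_j\bigr)+o(\beta).$$
So the right side of (4) equals $\ell(\theta,y)+\beta m_y+o(\beta)$. Its left side equals $\ell(\theta,y)+\beta(m_y-\bar m)+o(\beta)$. Since $\bar m>0$, inequality (4) holds strictly for small $\beta$.

Next take $\lambda_j=\theta_j$ and $p_j=e_j$. On a planted pair, the associated rule $c$ has expected $\ell'$-loss
$$\sum_y\theta_y\bigl[(1-t_y)\,\ell'(a_y,y)+t_y\,\ell'(v,y)\bigr].\tag{8}$$
By the definition of $\sigma_y$ and the symmetry of $G$ and $G'$,
$$\sum_y\theta_y\langle G'\sigma_y,e_y-\theta\rangle=\sum_y\langle e_y,G^{-1}G'(e_y-\theta)\rangle=(K-1)\,r.$$
For the last equality, note that the middle sum is the trace of the linear map on $\mathbf R^Y$ that equals $G^{-1}G'$ on $T$ and sends $\theta$ to zero. Hence, by (1), when all $t_y=\kappa\beta$ the value of (8) is
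$$H'(\theta)+\beta\bigl(\kappa\,d'(\theta,v)-(K-1)r\bigr)+o(\beta).$$
By (7), this is less than $H'(\theta)$ for small $\beta$.

Fix a $\beta$ for which both strict inequalities hold and $\kappa\beta<1$. By continuity, there are an interval $I$ around $\kappa\beta$ and a rational $\gamma>0$ such that the design is admissible and (8) is at most $H'(\theta)-2\gamma$ whenever all $t_y\in I$. A robust learner for $d'$, run with $\epsilon=\gamma$ and $\delta=1/3$, would now contradict Theorem 4.2. □

We finally show that Theorem 3.1 is optimal. The same class $\mathcal C_Q$, which is robustly learnable with respect to $d_Q$, serves for every value of $\eta$.

**Theorem 5.2:** Suppose that Assumption A holds. Let $K\ge2$ and $0<\eta\le1$, and put $c_0=10^{-6}$. For the class $\mathcal C_Q$ on $K$ labels, no polynomial time algorithm achieves
$$d_{KL}^D(p,h)\le\max\bigl\{c_0\ln(1+\sqrt{K\eta}),\ \ln(K\eta)-9\bigr\}$$
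with probability at least $2/3$ on all pairs $(D,p)$ with $\mathrm{opt}\le\eta$.

**Proof of Theorem 5.2:** Let $M=\lceil512/\eta\rceil\le513/\eta$, $t_0=1/M$ and $I=(t_0,2t_0)$. Take $J=Y$. For an integer $1\le L\le K$ and a rational $0<s\le1$, let $S_j=\{j,\dots,j+L-1\}$ modulo $K$, and put
$$a_j=(1-s)e_0+\frac sL\mathbf 1_{S_j},\qquad b_j=\frac{a_j+e_1}2 .$$

**Claim 5.1:** In each of the following cases, some $\pi$ makes this design admissible for the quadratic loss:

(a) $L=\lfloor K/2\rfloor$ and $s\le\min\{1,\sqrt{Kt_0}\}/128$;

(b) $L=8M\le K$ and $s=1$.

The calculation is given in the Appendix.

Take $\lambda_j=1/K$ and $p_j=a_j$, so that $\theta=(1-s)e_0+su\in\Delta^\circ$. Since $b_j\ge a_j/2$ coordinatewise, $d_{KL}(a_j,b_j)\le\ln2$. Every planted pair therefore has $\mathrm{opt}\le2t_0\ln2\le\eta$.

Apply Theorem 4.2 with the log loss as $\ell'$. It rules out every guarantee on $d^D_{KL}(p,h)$ that is strictly smaller than
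$$\Psi=H'(\theta)-\frac1K\sum_jH'(a_j)=\sum_y\frac1K\sum_ja_{j,y}\ln\frac{a_{j,y}}{\theta_y}.$$

In case (a), choose $s$ at least half as large as permitted. The term $y=0$ of $\Psi$ is nonnegative by Jensen's inequality, and every other term equals $(s/K)\ln(K/L)$. Hence
$$\Psi\ge\frac{s\ln2}2\ge\frac{\min\{1,\sqrt{K\eta}\}}{20000}.$$
If $\ln(K\eta)>9$, then $8M\le4104/\eta\le K$, so case (b) applies. It gives
$$\Psi=\ln(K/8M)>\ln(K\eta)-9 .$$

For $K\eta\le e^{20}$ we have $\ln(1+\sqrt{K\eta})\le11\min\{1,\sqrt{K\eta}\}$. For $K\eta>e^{20}$ we have $\ln(1+\sqrt{K\eta})\le\ln(K\eta)-9$. So in every case one of the two designs has $\Psi$ greater than the stated maximum. □

For $K\eta\ge1$, the bound of Theorem 3.1 is at most $\ln(K\eta)+\ln4+\epsilon$, so the two theorems agree up to an additive constant. Letting $\eta\to0$ shows that $\mathcal C_Q$ admits no guarantee of the form $C\cdot\mathrm{opt}^{\,a}+\epsilon$, for any constants $C$ and $a>1/2$.

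## 6. Concluding Remarks

When the target belongs to the class, the quadratic distance and the KL-divergence define the same learnable classes. In robust learning, under Assumption A, the learnable classes determine the distance on $\Delta^\circ$ up to a constant factor.

Three questions remain. Our classes were built for the separation, and it would be interesting to find a familiar class that behaves in the same way. We have not determined the best constant in front of $\sqrt{K\cdot\mathrm{opt}}$ as opt tends to zero. Finally, our robust learner uses hypotheses outside the class, and we do not know whether Theorem 5.1 holds for a class that is *properly* robustly learnable with respect to $d$.

## Appendix: Proof of Claim 5.1

Extend $Q(v,y)=\|v-e_y\|^2$ to all $v\in\mathbf R^Y$. It suffices to find a rational $\pi^\circ\in\mathbf R^Y$ that satisfies (4). Its Euclidean projection onto $\Delta$ is rational and is no farther from any $e_y$, so the projection can serve as $\pi$. Recall that $t_0\le1/512$ and $t_0<t<2t_0$.

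**Case (a).** Put $\beta=s/L$, $\alpha=2\beta+4t_0$ and $v^\circ=(1-s)e_0$. For $v=v^\circ+\sigma$ define
$$\widetilde Q(v,y)=Q(v,y)-Q(v^\circ,y)=\|\sigma\|^2+2(1-s)\sigma_0-2\sigma_y .$$
We may verify (4) with $\widetilde Q$ in place of $Q$.

For $v=a_j$, all coordinates of $\sigma$ lie in $[0,\beta]$. Hence $\widetilde Q(a_j,0)\ge-2s\beta$, and $\widetilde Q(a_j,y)\ge-2\beta$ for $y\ne0$.

For $v=b_j$, we have $\sigma_1\ge1/2$ and $\sigma_0\le\beta$. Hence $\widetilde Q(b_j,0)\ge1/4-2s\beta$. For $y\neq0$ we have $\widetilde Q(b_j,y)\ge-Q(v^\circ,y)\ge-2$.

The right side of (4) is therefore at least $t_0/4-2s\beta$ for $y=0$, and at least $-\alpha$ for $y\ne0$.

Take $\pi^\circ=v^\circ-\alpha e_0$. For $y\ne0$, since $\alpha+2s\le1$,
$$\widetilde Q(\pi^\circ,y)=\alpha(\alpha+2s-2)\le-\alpha .$$
For $y=0$ we have $\widetilde Q(\pi^\circ,0)=\alpha^2+2s\alpha$. Using $\beta\le s\le1/128$ and $s\beta\le3s^2/K\le3t_0/128^2$, we obtain
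$$\alpha^2+2s\alpha+2s\beta\le14s\beta+8st_0+32t_0^2\le\frac{t_0}8+\frac{t_0}{16}+\frac{t_0}{16}=\frac{t_0}4 .$$
Thus (4) holds at every label.

**Case (b).** Here $a_j$ is uniform on $L=8/t_0$ labels. From $Q(v,y)=1-2v_y+\|v\|^2$ we get $Q(a_j,y)\ge1-t_0/8$ for all $y$, and $Q(b_j,y)\ge1-t_0/8+1/4$ for $y\ne1$. The right side of (4) is therefore at least $1+t_0/8$ for $y\ne1$. For $y=1$ it is at least $(1-2t_0)(1-t_0/8)\ge1-3t_0$.

Take $\pi^\circ=2t_0e_1$. Its loss is $1+4t_0^2\le1+t_0/8$ for $y\ne1$, and $(1-2t_0)^2\le1-3t_0$ for $y=1$. Thus (4) holds in this case too. □
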